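\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{frontmatter}

\title{\textbf{Extremum Seeking for the Stefan PDE without Averaging:\\ Model Validity and the Optimal Rate under a Curvature Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies extremum seeking for a static map whose input is the melting front of a one-phase Stefan problem with delayed boundary heat flux. The available stability theorem covers only an average system, and it assumes that the liquid stays above the melting temperature. We give a sampled, dither-free heating law for which this condition is proved and the actual closed loop converges exponentially, in the $\mathcal H_1$-norm, to the exact maximizer $s^*$. The map is unimodal, its Hessian at $s^*$ is $H<0$, and its second derivative is bounded below by a known constant $-B$. The liquid initially holds some heat, but not enough to melt past $s^*$. The law uses the initial energy and exact samples of the output and the front, but not the delay $D$. With vanishing sampling periods, it attains every rate below the first positive root of $\cos(s^*\sqrt\lambda)=(1-|H|/B)e^{\lambda D}$. We prove that no deterministic causal heating law that converges on this class of maps has a higher rate on any map for which heating is needed, and that none can do without the curvature bound. If cooling is allowed and the delay and initial state are known, the optimal rate of the front follows by replacing $\cos z$ with $(\sin z)/z$. Finally, a slower law works from output samples and prior bounds alone, and it tolerates small bounded noise without overshoot.
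\end{abstract}

\end{frontmatter}

\section{Introduction}

Extremum seeking (ES) steers a system to the optimum of an unknown performance map by using measured values of that map. Its stability theory started from sinusoidal perturbation and averaging \cite{KW}, and a sampled version was developed soon afterwards \cite{TP}.

ES was later extended to inputs that pass through delays \cite{OKT} and through other partial differential equations (PDEs); see the survey \cite{OKB}. On fixed spatial domains there are now designs with unbiased exponential convergence \cite{YDK}, as well as direct analyses of the non-averaged loop for diffusion and beam equations \cite{GD,BAOK}.

In melting processes the domain moves with the state, which leads to the Stefan problem. When the desired position of the front is known, it can be reached by energy feedback \cite{PBT,KDK}, also under delay \cite{KBK} and sampling \cite{KKK}. Safe tracking of a known reference has recently been proved for a model with second-order front dynamics \cite{KK26}.

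The closest work to ours is that of Galv\~ao, Oliveira and Krstic \cite{GOK22,GOK}, who posed ES for the Stefan problem. Theorem~1 of \cite{GOK} gives exponential stability of an \emph{average} closed loop, for a quadratic map and without delay. It \emph{assumes} that the average temperature stays above the melting point and that the average front increases without reaching $s^*$. Convergence of the actual loop to a neighborhood of $s^*$ is left open there, for lack of an averaging theorem on moving domains.

In this paper, we prove the stability estimate of \cite{GOK} for an actual closed loop, and the validity conditions become conclusions. The maps are unimodal, with a nondegenerate maximum and a known lower bound on the second derivative. There are four results.
\begin{enumerate}
\item A heating law converges exponentially to $s^*$ under any unknown constant delay. It uses the initial energy and exact samples of the output and the front. The liquid must initially hold some heat, and the initial energy must not exceed that of the optimum (Theorem~\ref{th:main}). For the quadratic maps of \cite{GOK}, no curvature bound is needed (Corollary~\ref{cor:quad}).
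\item With vanishing sampling periods, the rate of this law is optimal among deterministic causal heating laws that converge on the class. Optimality holds for each map and each delay. The curvature bound cannot be dropped (Theorem~\ref{th:converse}).
\item For known delay and initial state, we find the optimal rate of the front among all laws that keep the model valid, including those that cool (Theorem~\ref{th:cool}).
\item Given a known initial margin and bounds on the length and the delay, a slower law needs only output samples, which may carry small bounded noise (Theorem~\ref{th:output}).
\end{enumerate}

Our controller differs from that of \cite{GOK}, and we do not prove an averaging theorem for the sinusoidal loop. A valid front never recedes, so it cannot oscillate around $s^*$, a conflict already noted in \cite{GOK}. We let the forward motion of the front supply the gradient information. The design combines two known ideas. One is the energy feedback of \cite{PBT,KDK,KKK}. The other is the lagged secant step, scaled by a smoothness constant, which Salem, Gupta and Kamble \cite{SGK} use to avoid overshoot in optimization with monotone decisions; see also \cite{Chen}. Those optimization problems have no dynamics. Here, heat that has been sent keeps moving the front, and our main task is to determine exactly how much this slows the search.

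Sections~\ref{sec:stefan} and~\ref{sec:problem} set up the model and the problem. The control law is given in Section~\ref{sec:design} and analyzed in Section~\ref{sec:stability}. Section~\ref{sec:converse} proves its optimality. Cooling and output feedback are treated in Sections~\ref{sec:cool} and~\ref{sec:output}. Section~\ref{sec:numbers} evaluates the rates on an example, and Section~\ref{sec:conclusions} concludes.

\smallskip

\textbf{Norms and Notations:} Subscripts $x$ and $t$ denote partial derivatives. We write $\|\cdot\|$ for the norm of $\mathcal L_2(0,s(t))$, and $\|u\|_{\mathcal H_1}^2=\|u\|^2+\|u_x\|^2$. The positive part of $z$ is $z_+$. Piecewise continuous inputs are understood to be locally bounded. Differential relations that involve them hold almost everywhere.

\section{One-phase Stefan Problem}\label{sec:stefan}

The liquid occupies $[0,s(t)]$, and the solid beyond it is at the melting temperature $T_m$. Let $u=T-T_m$, where $T$ is the liquid temperature. With the physical constants normalized to one, as in \cite{GOK}, the model is
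\begin{align}
u_t(x,t)&=u_{xx}(x,t),\qquad x\in(0,s(t)),\label{eq:pde}\\
-u_x(0,t)&=g(t)\coloneqq q(t-D),\label{eq:flux}\\
u(s(t),t)&=0,\\
\dot s(t)&=-u_x(s(t),t).\label{eq:front}
\end{align}
Here $q$ is the commanded heat flux, $q(t)=0$ for $t<0$, and $D\ge0$ is a constant delay. The initial data always satisfy
\begin{equation}
s(0)=s_0>0,\qquad u(\cdot,0)=u_0\in C^1[0,s_0],\qquad u_0\ge0,\qquad u_0(s_0)=0.
\end{equation}
We let the solid extend to infinity. This costs nothing, since the front never passes $s^*$ in our results. A solution is \emph{valid} if $u\ge0$. We use the following classical facts.

\begin{lem}\label{lem:wp}
\begin{enumerate}
\item[(a)] For every piecewise continuous $q\ge0$, system \eqref{eq:pde}--\eqref{eq:front} has a unique classical solution for all $t\ge0$, and it is valid \cite{CP}. Uniqueness does not require a sign condition on the flux \cite{FP}.
\item[(b)] A valid solution has $\dot s\ge0$. If $u_0\not\equiv0$, then $u>0$ on $(0,s(t))$ and $\dot s(t)>0$ for all $t>0$, by the strong maximum principle and Hopf's lemma \cite{Fr}.
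\item[(c)] If $g\ge0$ has a locally Lipschitz derivative, then $u_x$ is bounded on bounded time intervals. For $t>0$, it is of class $C^{2,1}$ up to both lateral boundaries \cite{CP,Sch,LSU}.
\item[(d)] Replace \eqref{eq:flux} by $u(0,t)=f(t)$, where $f\ge0$ is $C^1$ and $f(0)=u_0(0)$. Then there is a unique global classical solution. It is valid, and its flux $-u_x(0,\cdot)$ is continuous \cite[Ch.~8]{Fr}.
\end{enumerate}
\end{lem}

For a weight $\psi\in C^2$, define $I_\psi(t)=\int_0^{s(t)}\psi(x)\,(1+u(x,t))\,dx$. Two integrations by parts and \eqref{eq:front} give the standard balance law
\begin{equation}\label{eq:balance}
\dot I_\psi(t)=\int_0^{s(t)}\psi''(x)u(x,t)\,dx+\psi(0)g(t)+\psi'(0)u(0,t).
\end{equation}
Define the heat stored in the liquid and the committed energy by
\begin{equation}
W(t)=\int_0^{s(t)}u(x,t)\,dx,\qquad E(t)=E_0+\int_0^tq(\xi)\,d\xi,\qquad E_0=s_0+W(0).
\end{equation}
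The choice $\psi=1$ in \eqref{eq:balance} yields
\begin{equation}\label{eq:energy}
s(t)+W(t)=E(t-D).
\end{equation}
Note that $E(t)$ can be computed from $E_0$ and $q$ without knowing $D$.

\section{Problem Statement}\label{sec:problem}

The output is $y(t)=Q(s(t))$, where $Q$ is unknown. The goal is to drive $s$ to the maximizer $s^*$ of $Q$, and $u$ to zero, along a valid solution.

\subsection{Class of Maps}

For $B>0$, let $\mathcal Q_B$ be the set of maps $Q\in C^2[0,\infty)$ that have a unique maximizer $s^*>0$ and satisfy
\begin{equation}
Q'>0\ \text{ on }[0,s^*),\qquad Q''\ge-B\ \text{ on }[0,s^*],\qquad H\coloneqq Q''(s^*)<0.
\end{equation}
Concavity is not required. We write $y^*=Q(s^*)$ and
\begin{equation}
\kappa=\frac{|H|}{B},\qquad \kappa_0=\inf_{0\le x<s^*}\frac{Q'(x)}{B(s^*-x)}.
\end{equation}
The last quotient is positive and continuous, and it tends to $\kappa$ as $x\uparrow s^*$. Hence $0<\kappa_0\le\kappa\le1$. The controller knows neither $\kappa$ nor $\kappa_0$.

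\subsection{Error Variables and Characteristic Rate}

The position error and the energy error are
\begin{equation}
\vartheta(t)=s^*-s(t),\qquad \varepsilon(t)=s^*-E(t).
\end{equation}
For $\tau\ge0$, let $\Lambda(\kappa,\tau)$ be the root $\lambda\in(0,\pi^2/(4s^{*2})]$ of
\begin{equation}\label{eq:char}
\cos\big(s^*\sqrt\lambda\big)=(1-\kappa)e^{\lambda\tau}.
\end{equation}
The left side minus the right side decreases strictly on $[0,\pi^2/s^{*2}]$. It equals $\kappa$ at zero and is nonpositive at $\pi^2/(4s^{*2})$, so the root exists and is unique. In particular,
\begin{equation}
\Lambda(\kappa,0)=\left(\frac{\arccos(1-\kappa)}{s^*}\right)^2,\qquad \Lambda(1,\tau)=\frac{\pi^2}{4s^{*2}}.
\end{equation}

\section{Control Design}\label{sec:design}

\subsection{A Measured Lower Bound on the Maximizer}

Let $\varphi(x)=x+Q'(x)/B$. This function is nondecreasing on $[0,s^*]$, and $\varphi(s^*)=s^*$. On that interval,
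\begin{equation}\label{eq:phi}
0\le s^*-\varphi(x)\le(1-\kappa_0)(s^*-x),\qquad \lim_{x\uparrow s^*}\frac{s^*-\varphi(x)}{s^*-x}=1-\kappa .
\end{equation}
For $0\le x_1<x_2\le s^*$, the mean of $\varphi$ over $[x_1,x_2]$ depends only on two values of the map:
\begin{equation}
r(x_1,x_2)=\frac{x_1+x_2}{2}+\frac{Q(x_2)-Q(x_1)}{B\,(x_2-x_1)}.
\end{equation}
Since $\varphi$ is nondecreasing,
\begin{equation}\label{eq:cert}
\varphi(x_1)\le r(x_1,x_2)\le s^*.
\end{equation}

\subsection{Sampled Extremum Seeking Control Law}

Choose sampling times $0=t_0<t_1<\cdots$ whose periods $h_k=t_{k+1}-t_k$ satisfy
\begin{equation}\label{eq:periods}
h_{k+1}\le h_k,\qquad \inf_k\,(1+t_k)h_k>0,
\end{equation}
and put $h=\lim_k h_k$. These conditions imply $t_k\to\infty$. A constant period is allowed. So is $h_k=1/(1+t_k)$, for which $h=0$.

Write $s_k=s(t_k)$ and $y_k=y(t_k)$. Set $J_0=0$ and, for $k\ge1$,
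\begin{equation}\label{eq:law}
r_k=\frac{s_{k-1}+s_k}{2}+\frac{y_k-y_{k-1}}{B\,(s_k-s_{k-1})},\qquad J_k=\big(r_k-E(t_k)\big)_+ .
\end{equation}
The controller sends a pulse of total heat $J_k$:
\begin{equation}\label{eq:pulse}
q(t)=\frac{2J_k}{h_k}\sin^2\frac{\pi(t-t_k)}{h_k},\qquad t\in[t_k,t_{k+1}].
\end{equation}
The backstepping law of \cite{KDK}, on which \cite{GOK} builds, is proportional to $s^*-E$. Law \eqref{eq:law}--\eqref{eq:pulse} is a sampled form of it, with the unknown $s^*$ replaced by the lower bound $r_k$. It needs the temperature integral only at $t=0$, whereas the law of \cite{GOK} integrates the profile over $[0,s(t)]$ at all times.

\section{Stability Analysis}\label{sec:stability}

The next theorem concerns the actual closed loop. It requires no smallness of the initial error or of the delay.

\begin{thm}\label{th:main}
Let $Q\in\mathcal Q_B$, $D\ge0$, $u_0\not\equiv0$ and $E_0\le s^*$. Then system \eqref{eq:pde}--\eqref{eq:front} under \eqref{eq:periods}--\eqref{eq:pulse} has a unique global solution, and
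\begin{equation}\label{eq:valid}
q(t)\ge0,\qquad u(\cdot,t)>0\ \text{ on }(0,s(t)),\qquad \dot s(t)>0,\qquad s_0<s(t)<s^*
\end{equation}
for all $t>0$. For every $\lambda\in(0,\Lambda(\kappa,D+3h))$ there is a constant $M$, independent of the initial data, such that
\begin{equation}\label{eq:main}
\|u(t)\|_{\mathcal H_1}^2+\vartheta(t)^2\le M\big(\|u_0\|_{\mathcal H_1}^2+\vartheta(0)^2\big)e^{-2\lambda t},\qquad \forall t\ge0 .
\end{equation}
Moreover, $0\le y^*-y(t)\le B\vartheta(t)^2/2$.
\end{thm}

By \eqref{eq:energy}, the condition $E_0\le s^*$ is necessary for $s\to s^*$ and $W\to0$ under any input $q\ge0$.

\smallskip

\textbf{\textit{Proof.}} We proceed in five steps. The letter $C$ denotes constants that may depend on $Q$, $B$, $D$, the sampling times and the chosen rates, but not on the initial data.

\subsubsection*{\textbf{Step 1:}\ \ \textit{Model validity}}

We show by induction that the loop is defined up to $t_k$ and that $E(t_k)\le s^*$. This holds for $k=1$ because $J_0=0$.

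Suppose that it holds for some $k\ge1$. Lemma~\ref{lem:wp}(b) gives $W>0$ and $s_{k-1}<s_k$. By \eqref{eq:energy}, $s_k<E(t_k)\le s^*$. Thus $r_k=r(s_{k-1},s_k)$ is defined, and \eqref{eq:cert} gives
\begin{equation}\label{eq:step}
\varphi(s_{k-1})\le E(t_{k+1})=\max\{E(t_k),r_k\}\le s^*.
\end{equation}
Lemma~\ref{lem:wp}(a) extends the solution to $t_{k+1}$. This completes the induction and proves \eqref{eq:valid}. The bound on $y$ follows by integrating $0\le Q'(x)\le B(s^*-x)$.

\subsubsection*{\textbf{Step 2:}\ \ \textit{An exact scalar identity}}

This step applies to any solution with $q\ge0$, $u_0\not\equiv0$ and $E\le s^*$. For such a solution, $\vartheta$ is positive and nonincreasing. Fix $0<\lambda\le\pi^2/s^{*2}$, put $\chi(x)=1-\cos(\sqrt\lambda\,x)$, and define
\begin{equation}\label{eq:X}
X(t)=\int_0^{s^*}\chi\,dx-I_\chi(t)=\int_{s(t)}^{s^*}\chi\,dx-\int_0^{s(t)}\chi u\,dx .
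\end{equation}
The weight $\chi$ increases strictly on $[0,s^*]$. By \eqref{eq:energy}, $\vartheta(t)-W(t)=\varepsilon(t-D)$. Therefore
\begin{equation}\label{eq:Xbounds}
0\le\chi(s(t))\,\varepsilon(t-D)<X(t)\le2\vartheta(t).
\end{equation}
Let $m(t)=\int_0^{s(t)}\cos(\sqrt\lambda\,x)\,u\,dx$. Since $\chi(0)=\chi'(0)=0$, the balance law \eqref{eq:balance} gives $\dot X=-\lambda m$. Expanding \eqref{eq:X} gives
\[
X(t)=\varepsilon(t-D)-\int_{s(t)}^{s^*}\cos(\sqrt\lambda\,x)\,dx+m(t).
\]
Eliminating $m$, we obtain
\begin{equation}\label{eq:identity}
\dot X(t)+\lambda X(t)=\lambda\left[\varepsilon(t-D)-\int_{s(t)}^{s^*}\cos(\sqrt\lambda\,x)\,dx\right].
\end{equation}
No linearization has been made.

\subsubsection*{\textbf{Step 3:}\ \ \textit{A two-sided comparison}}

The following lemma turns \eqref{eq:identity} into decay estimates. Part (b) will be used for optimality.

\begin{lem}\label{lem:rate}
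Let $\vartheta$ be positive, continuous and nonincreasing on $[0,\infty)$. Let $X$ be locally absolutely continuous, with $0<X\le c\,\vartheta$. Let $\lambda>0$, $a\in\mathbb R$, $b\ge0$ and $t_*\ge\tau\ge0$, and put $\gamma=a-be^{\lambda\tau}$.
\begin{enumerate}
\item[(a)] If $\gamma>0$ and $\dot X+\lambda X\le\lambda[b\vartheta(t-\tau)-a\vartheta(t)]$ for $t\ge t_*$, then
\[
\vartheta(t)\le\Big(1+\frac{c+a}{\gamma}\Big)\vartheta(0)\,e^{-\lambda(t-t_*)},\qquad\forall t\ge0 .
\]
\item[(b)] If $\gamma\le0$ and $\dot X+\lambda X\ge\lambda[b\vartheta(t-\tau)-a\vartheta(t)]$ for $t\ge t_*$, then $\liminf_{t\to\infty}e^{\lambda t}\vartheta(t)>0$.
\end{enumerate}
\end{lem}

To prove the lemma, consider the Krasovskii-type functional
\[
V(t)=e^{\lambda t}X(t)+\lambda be^{\lambda\tau}\int_{t-\tau}^te^{\lambda\xi}\vartheta(\xi)\,d\xi,\qquad t\ge t_* .
\]
It satisfies
\begin{gather}
0<V(t)\le(c+be^{\lambda\tau})\,e^{\lambda t}\vartheta(t-\tau),\label{eq:V}\\
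\dot V(t)=e^{\lambda t}\big[\dot X+\lambda X+\lambda be^{\lambda\tau}\vartheta(t)-\lambda b\vartheta(t-\tau)\big].
\end{gather}
In case (a), $\dot V\le-\lambda\gamma e^{\lambda t}\vartheta$. As $\vartheta$ is nonincreasing and $be^{\lambda\tau}<a$, for $t\ge t_*$ we have
\[
\gamma\,\vartheta(t)\big(e^{\lambda t}-e^{\lambda t_*}\big)\le\lambda\gamma\int_{t_*}^te^{\lambda\xi}\vartheta(\xi)\,d\xi\le V(t_*)\le(c+a)e^{\lambda t_*}\vartheta(0).
\]
Together with $\vartheta(t)\le\vartheta(0)$, which also covers $t\le t_*$, this proves (a). In case (b), $\dot V\ge-\lambda\gamma e^{\lambda t}\vartheta\ge0$. Hence $V(t)\ge V(t_*)>0$, and \eqref{eq:V} proves (b).

\subsubsection*{\textbf{Step 4:}\ \ \textit{Decay of the position error}}

Let $k\ge1$ and $t\in[t_{k+1},t_{k+2}]$. From \eqref{eq:step} and \eqref{eq:periods},
\begin{equation}\label{eq:lag}
\varepsilon(t)\le s^*-\varphi(s(t_{k-1})),\qquad t_{k-1}\ge t-3h_{k-1}.
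\end{equation}
With \eqref{eq:phi}, this gives $\varepsilon(t)\le(1-\kappa_0)\vartheta(t-3h_0)$ for $t\ge3h_0$. Also, the integral in \eqref{eq:identity} is at least $\cos(s^*\sqrt\lambda)\,\vartheta(t)$.

Fix $0<\lambda_0<\Lambda(\kappa_0,D+3h_0)$. Apply Lemma~\ref{lem:rate}(a) at the rate $\lambda_0$, with
\[
a=\cos\big(s^*\sqrt{\lambda_0}\big),\qquad b=1-\kappa_0,\qquad c=2,\qquad t_*=\tau=D+3h_0 .
\]
It gives $\vartheta(t)\le Cs^*e^{-\lambda_0t}$. Thus $s(t)\to s^*$ uniformly in the initial data.

Now take $\lambda$ as in the theorem and fix $\lambda'\in(\lambda,\Lambda(\kappa,D+3h))$. Choose $h'>h$ and $b>1-\kappa$ such that
\[
a\coloneqq\cos\big(s^*\sqrt{\lambda'}\big)>be^{\lambda'\tau},\qquad \tau\coloneqq D+3h'.
\]
By \eqref{eq:lag}, the limit in \eqref{eq:phi} and the uniform convergence just proved, there is $t_*\ge\tau$, independent of the initial data, such that $\varepsilon(t-D)\le b\vartheta(t-\tau)$ for $t\ge t_*$. A second application of Lemma~\ref{lem:rate}(a) gives
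\begin{equation}\label{eq:theta}
\vartheta(t)\le C\vartheta(0)e^{-\lambda't}.
\end{equation}

\subsubsection*{\textbf{Step 5:}\ \ \textit{Decay of the temperature}}

We have $J_k\le\varepsilon(t_k)\le\vartheta(t_k)$. Hence \eqref{eq:periods}, \eqref{eq:pulse} and \eqref{eq:theta} imply
\begin{equation}\label{eq:g}
g(t)+|\dot g(t)|\le C(1+t)^2\vartheta(0)e^{-\lambda't}.
\end{equation}
Each pulse and its derivative vanish at both ends, so Lemma~\ref{lem:wp}(c) applies.

Put $w=u_x+g$. Then $w_t=w_{xx}+\dot g$, $w(0,t)=0$ and $w(s(t),t)=g-\dot s$. Differentiating $u(s(t),t)=0$ gives $w_x(s(t),t)=u_t(s(t),t)=\dot s^2$. For $t>0$ it follows that
\begin{align*}
\frac12\frac{d}{dt}\|w\|^2&=-\|w_x\|^2+\dot s^2(g-\dot s)+\frac12\dot s(g-\dot s)^2+\dot g\int_0^{s}w\,dx\\
&=-\|w_x\|^2+\frac12\dot s\,(g^2-\dot s^2)+\dot g\int_0^{s}w\,dx .
\end{align*}
Since $\dot s\ge0$ and $g\ge0$, we have $\dot s(g^2-\dot s^2)\le g^3$. Since $w(0,t)=0$ and $s<s^*$, Wirtinger's inequality gives $\|w_x\|^2\ge\pi^2\|w\|^2/(4s^{*2})$. Because $\lambda<\pi^2/(4s^{*2})$, Young's inequality yields
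\begin{equation}\label{eq:w}
\frac{d}{dt}\|w\|^2\le-2\lambda\|w\|^2+g^3+C\dot g^2 .
\end{equation}
By \eqref{eq:g} and $\vartheta(0)\le s^*$,
\[
\int_0^\infty e^{2\lambda t}(g^3+\dot g^2)\,dt\le C\vartheta(0)^2 .
\]
As $t\downarrow0$, the function $w$ stays bounded and converges pointwise to $u_0'$ on $(0,s_0)$, so $\|w(t)\|\to\|u_0'\|$. Integrating \eqref{eq:w} therefore gives
\[
\|w(t)\|^2\le\big(\|u_0'\|^2+C\vartheta(0)^2\big)e^{-2\lambda t}.
\]
Finally, $\|u_x\|\le\|w\|+\sqrt{s^*}\,g$ and $\|u\|\le s^*\|u_x\|$. With \eqref{eq:theta} and \eqref{eq:g}, this proves \eqref{eq:main}. \hfill$\square$

\medskip

For the maps considered in \cite{GOK}, the curvature can be measured before any heat is sent.

\begin{cor}\label{cor:quad}
Let $Q(x)=y^*+\frac H2(x-s^*)^2$, where $y^*$, $s^*$ and $H<0$ are unknown. Let $u_0\not\equiv0$ and $E_0\le s^*$. Set $J_0=J_1=0$. For $k\ge2$, use \eqref{eq:law} with $B$ equal to $-2$ times the second divided difference of the data $(s_i,y_i)$, $i=0,1,2$. Then \eqref{eq:valid} and \eqref{eq:main} hold for every $D\ge0$ and every $\lambda\in(0,\pi^2/(4s^{*2}))$.
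\end{cor}

\textbf{\textit{Proof.}} The points $s_0<s_1<s_2$ are distinct, so $B=|H|$ and $\kappa_0=\kappa=1$. Relations \eqref{eq:step} and \eqref{eq:lag} now hold for $k\ge2$. Since $t_3\le3h_0$, the rest of the preceding proof is unchanged. \hfill$\square$

\smallskip

The exponent obtained in \cite{GOK} for the squared norm of the average system is at most $1/(4s^{*2})$. For the actual system, Corollary~\ref{cor:quad} gives every exponent below $\pi^2/(2s^{*2})$.

\section{Fastest Possible Convergence to the Extremum Point}\label{sec:converse}

Fix $D\ge0$ and initial data with $u_0\not\equiv0$. A \emph{controller} is a deterministic causal rule that generates a piecewise continuous $q$ from the history of $(u,s,y)$, such that the closed loop has a unique solution on every interval $[0,t]$. It may know $D$ and the initial data, and it may measure the full state continuously. A \emph{heating controller} is one that produces $q\ge0$.

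Given $B>0$ and $R\ge s_0$, we call a controller \emph{$(B,R)$-convergent} if, for every $Q\in\mathcal Q_B$ with $s^*>R$, the solution is valid and
\begin{equation}\label{eq:success}
s(t)\to s^*,\qquad\int_0^{s(t)}x\,u(x,t)\,dx\to0 .
\end{equation}
The number $R$ represents a prior lower bound on $s^*$. By Theorem~\ref{th:main}, law \eqref{eq:law}--\eqref{eq:pulse} is $(B,E_0)$-convergent.

\begin{thm}\label{th:converse}
Let $u_0\not\equiv0$, $D\ge0$ and $R\ge s_0$.
\begin{enumerate}
\item[(i)] For every $(B,R)$-convergent heating controller and every $Q\in\mathcal Q_B$ with $s^*>R$,
\[
e^{\lambda t}\vartheta(t)\to\infty\qquad\text{for all }\lambda>\Lambda(\kappa,D).
\]
\item[(ii)] No heating controller is $(B,R)$-convergent for all $B>0$.
\end{enumerate}
In particular, if $Q\in\mathcal Q_B$, $E_0<s^*$ and $h=0$, then law \eqref{eq:law}--\eqref{eq:pulse} has exactly the optimal rate:
\begin{equation}\label{eq:exact}
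\lim_{t\to\infty}-\frac1t\ln\big(s^*-s(t)\big)=\Lambda(\kappa,D).
\end{equation}
\end{thm}

\textbf{\textit{Proof.}} Consider a $(B,R)$-convergent heating controller and a map $Q\in\mathcal Q_B$ with $s^*>R$.

\subsubsection*{\textbf{Step 1:}\ \ \textit{The energy never exceeds the maximizer}}

The front increases to $s^*$, so $I_{x^2/2}$ is bounded by \eqref{eq:success}. By \eqref{eq:balance}, its derivative is $W$. Hence $W$ is integrable on $[0,\infty)$. By \eqref{eq:energy} and the monotonicity of $E$, the function $W$ has a limit in $[0,\infty]$, which must then be zero. Thus $E(t)\uparrow s^*$, and
\begin{equation}\label{eq:below}
s(t)<E(t)\le s^*,\qquad\forall t\ge0 .
\end{equation}

\subsubsection*{\textbf{Step 2:}\ \ \textit{Indistinguishable maps}}

We use an adversary argument, as is usual in complexity bounds for optimization \cite{NY}. Fix $t$, put $x_1=s(t)$, and let $z>\varphi(x_1)$. We first construct $\tilde Q\in\mathcal Q_B$ that equals $Q$ on $[0,x_1]$ and has maximizer $z$.

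For small $\eta>0$, let $\tilde Q''$ pass linearly from $Q''(x_1)$ to a constant $-\mu$ on $[x_1,x_1+\eta]$, and let it equal $-\mu$ afterwards. The condition $\tilde Q'(z)=0$ reads
\[
\mu=\frac{Q'(x_1)+\eta Q''(x_1)/2}{z-x_1-\eta/2}.
\]
As $\eta\to0$, this tends to $Q'(x_1)/(z-x_1)\in(0,B)$. For small $\eta$ we therefore have $0<\mu<B$ and $\tilde Q'>0$ on $[x_1,x_1+\eta]$. Beyond that interval, $\tilde Q'(x)=\mu(z-x)$. So $\tilde Q$ has the required properties.

Up to time $t$, the solution for $Q$ visits only positions in $[0,x_1]$. It is therefore also the closed-loop solution for $\tilde Q$ on $[0,t]$, and $E(t)$ is the same for both maps. If also $z>R$, then \eqref{eq:below}, applied to $\tilde Q$, gives $E(t)\le z$. Taking the infimum over $z$, we find
\begin{equation}\label{eq:info}
E(t)\le\max\{R,\varphi(s(t))\},\qquad\forall t\ge0 .
\end{equation}

\subsubsection*{\textbf{Step 3:}\ \ \textit{Limit on the rate}}

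Since $\varphi(s(t))\to s^*>R$, inequality \eqref{eq:info} gives $\varepsilon(t)\ge s^*-\varphi(s(t))$ for large $t$. Let $\Lambda(\kappa,D)<\lambda\le\pi^2/s^{*2}$, so that $\cos(s^*\sqrt\lambda)<(1-\kappa)e^{\lambda D}$. Choose $a>\cos(s^*\sqrt\lambda)$ and $b\ge0$ with $a\le be^{\lambda D}$, where $b<1-\kappa$ if $\kappa<1$ and $b=0$ if $\kappa=1$. By \eqref{eq:phi} and $s(t)\to s^*$, for large $t$ we have
\[
\varepsilon(t-D)\ge b\vartheta(t-D),\qquad\int_{s(t)}^{s^*}\cos(\sqrt\lambda\,x)\,dx\le a\vartheta(t).
\]
Relations \eqref{eq:Xbounds} and \eqref{eq:identity} hold because of \eqref{eq:below}. Lemma~\ref{lem:rate}(b), with $\tau=D$, gives $\liminf e^{\lambda t}\vartheta(t)>0$. As $\lambda$ can be taken arbitrarily close to $\Lambda(\kappa,D)$, this proves (i). Together with Theorem~\ref{th:main}, it proves \eqref{eq:exact}.

\subsubsection*{\textbf{Step 4:}\ \ \textit{Necessity of a curvature bound}}

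Suppose that one heating controller is $(B,R)$-convergent for all $B$. Run it on a concave quadratic map with $s^*>R$. This map belongs to $\mathcal Q_B$ for all large $B$. Letting $B\to\infty$ in \eqref{eq:info} gives $E(t)\le\max\{R,s(t)\}$. Since $s(t)<E(t)$, we get $E(t)\le R<s^*$ for all $t$, which contradicts Step~1. \hfill$\square$

\smallskip

If $Q$ is strongly concave, then so is the map $\tilde Q$ of Step~2. Hence Theorem~\ref{th:converse} remains true when the class is restricted to strongly concave maps.

\section{Control with Cooling}\label{sec:cool}

Validity requires only $u\ge0$, so a controller may withdraw some of the heat that it has sent. The quantity that cannot decrease is then the first moment $N=I_x$. Indeed, by \eqref{eq:balance},
\begin{equation}\label{eq:N}
N(t)=\frac{s(t)^2}{2}+\int_0^{s(t)}x\,u\,dx,\qquad\dot N(t)=u(0,t)\ge0 .
\end{equation}
Let $\Lambda_c(\kappa,D)$ be the root $\lambda\in(0,\pi^2/s^{*2}]$ of
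\begin{equation}\label{eq:charc}
\frac{\sin(s^*\sqrt\lambda)}{s^*\sqrt\lambda}=(1-\kappa)e^{\lambda D}.
\end{equation}
It exists and is unique because $(\sin z)/z$ decreases strictly on $[0,4]$ and vanishes at $\pi$.

Suppose that $D$ and the initial state are known. They determine the solution up to time $D$. From then on, we prescribe the boundary temperature $u(0,t+D)=v(t)$. Choose sampling times that satisfy \eqref{eq:periods} with $h=0$, take $r_k$ from \eqref{eq:law}, and set
\begin{equation}\label{eq:v}
v(t)=\begin{cases}
u(0,D)\cos^2\dfrac{\pi t}{2h_0},& t\in[0,t_1],\\[3mm]
\dfrac{2}{h_k}\Big(\dfrac{r_k^2}{2}-N(t_k+D)\Big)_+\sin^2\dfrac{\pi(t-t_k)}{h_k},& t\in[t_k,t_{k+1}],\ k\ge1 .
\end{cases}
\end{equation}
Here $N(t+D)=N(D)+\int_0^tv\,d\xi$ is known at time $t$. The commanded flux is $q(t)=-u_x(0,t+D)$, computed from the problem of Lemma~\ref{lem:wp}(d) started at time $D$. This rule is causal, and by uniqueness the plant follows the computed solution.

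\begin{thm}\label{th:cool}
Let $u_0\not\equiv0$ and $D\ge0$, and allow fluxes of either sign.
\begin{enumerate}
\item[(i)] For every $(B,R)$-convergent controller and every $Q\in\mathcal Q_B$ with $s^*>R$, we have $e^{\lambda t}\vartheta(t)\to\infty$ for all $\lambda>\Lambda_c(\kappa,D)$.
\item[(ii)] Controller \eqref{eq:v} is $(B,R_0)$-convergent, where $R_0=\sqrt{2N(D)+h_0u(0,D)}$. For every $Q\in\mathcal Q_B$ with $s^*>R_0$, it gives $e^{\lambda t}\vartheta(t)\to0$ for all $\lambda<\Lambda_c(\kappa,D)$.
\end{enumerate}
\end{thm}

By \eqref{eq:N}, no valid solution satisfies \eqref{eq:success} if $s^*<\sqrt{2N(D)}$. The threshold $R_0$ tends to this limit as $h_0\to0$.

\smallskip

\textbf{\textit{Proof.}} Put $\varepsilon_c(t)=s^{*2}/2-N(t+D)$.

\subsubsection*{\textbf{Step 1:}\ \ \textit{The scalar identity}}

Consider a valid solution with $N\le s^{*2}/2$. Then $s<s^*$ by Lemma~\ref{lem:wp}(b). For $0<\lambda\le16/s^{*2}$, let
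\[
\sigma(x)=\frac{\sin(\sqrt\lambda\,x)}{\sqrt\lambda},\qquad\chi(x)=x-\sigma(x),\qquad m(t)=\int_0^{s(t)}\sigma u\,dx,
\]
and define $X$ by \eqref{eq:X}. The quotient $\chi(x)/x$ increases strictly on $(0,s^*]$, and
\[
\int_s^{s^*}x\,dx-\int_0^sx\,u\,dx=\varepsilon_c(t-D).
\]
Therefore
\[
0\le\frac{\chi(s(t))}{s(t)}\,\varepsilon_c(t-D)<X(t)\le2s^*\vartheta(t).
\]
Again $\chi(0)=\chi'(0)=0$, so $\dot X=-\lambda m$. Also $X=\varepsilon_c(t-D)-\int_s^{s^*}\sigma\,dx+m$. Hence
\begin{equation}\label{eq:identityc}
\dot X+\lambda X=\lambda\left[\varepsilon_c(t-D)-\int_{s(t)}^{s^*}\sigma\,dx\right].
\end{equation}
If $s(t)\to s^*$, then
\begin{equation}\label{eq:limits}
\frac{1}{\vartheta(t)}\int_{s(t)}^{s^*}\sigma\,dx\to\sigma(s^*),\qquad\frac{s^{*2}-\varphi(s(t))^2}{2\vartheta(t)}\to s^*(1-\kappa).
\end{equation}
The number $\sigma(s^*)-s^*(1-\kappa)e^{\lambda D}$ is positive for $\lambda<\Lambda_c$ and negative for $\lambda>\Lambda_c$.

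\subsubsection*{\textbf{Step 2:}\ \ \textit{Limit on the rate}}

Under a convergent controller, $N\uparrow s^{*2}/2$ by \eqref{eq:success} and \eqref{eq:N}. The input on $[0,t]$ determines $N(t+D)$. The maps $\tilde Q$ constructed in the proof of Theorem~\ref{th:converse} therefore give
\[
2N(t+D)\le\max\{R,\varphi(s(t))\}^2 .
\]
So $2\varepsilon_c(t)\ge s^{*2}-\varphi(s(t))^2$ for large $t$.

Let $\Lambda_c<\lambda\le16/s^{*2}$. Choose $a>\sigma(s^*)$ and $b\ge0$ with $a\le be^{\lambda D}$, where $b<s^*(1-\kappa)$ if $\kappa<1$ and $b=0$ if $\kappa=1$. By \eqref{eq:identityc} and \eqref{eq:limits}, Lemma~\ref{lem:rate}(b) applies with $\tau=D$ and large $t_*$. Taking $\lambda$ close to $\Lambda_c$ proves (i).

\subsubsection*{\textbf{Step 3:}\ \ \textit{Attainment}}

The function $v$ is nonnegative, $C^1$ and compatible with $u(\cdot,D)$. Hence the solution is valid by Lemma~\ref{lem:wp}(d). We have $N(t_1+D)=R_0^2/2<s^{*2}/2$. If $N(t_k+D)\le s^{*2}/2$, then $s_{k-1}<s_k<s^*$, and \eqref{eq:cert} gives
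\begin{equation}\label{eq:stepc}
\tfrac12\varphi(s_{k-1})^2\le N(t_{k+1}+D)=\max\{N(t_k+D),\tfrac12r_k^2\}\le\tfrac12s^{*2}.
\end{equation}
By induction, \eqref{eq:stepc} holds for all $k\ge1$. In particular, $u(0,\cdot)$ is integrable.

To prove convergence, take $\lambda=\pi^2/(4s^{*2})$ in the definition of $m$. Then $\sigma(x)\ge2x/\pi$ on $[0,s^*]$, and \eqref{eq:balance} gives
\[
\dot m=-\lambda m+u(0,t)-\sigma(s)\dot s\le-\lambda m+u(0,t).
\]
Thus $m\to0$ and $\int_0^sx\,u\,dx\to0$. If $s_\infty$ denotes the limit of $s$, then $N\to s_\infty^2/2$, and \eqref{eq:stepc} gives $\varphi(s_\infty)\le s_\infty$. This means $Q'(s_\infty)\le0$, so $s_\infty=s^*$.

Now let $0<\lambda<\Lambda_c$. Choose $a<\sigma(s^*)$, $b>s^*(1-\kappa)$ and $\tau>D$ with $a>be^{\lambda\tau}$. As in \eqref{eq:lag}, relations \eqref{eq:stepc} and \eqref{eq:limits}, together with $h_k\to0$, give $\varepsilon_c(t-D)\le b\vartheta(t-\tau)$ for large $t$. Also $\int_s^{s^*}\sigma\,dx\ge a\vartheta$ for large $t$. By Lemma~\ref{lem:rate}(a), $e^{\lambda t}\vartheta(t)$ is bounded. Taking $\lambda$ close to $\Lambda_c$ proves (ii). \hfill$\square$

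\section{Control from the Output Alone}\label{sec:output}

We return to heating and now assume that neither the front nor the temperature is measured, even initially. The controller knows only $B$ and numbers $L$, $\bar D$, $\delta>0$ and $\bar n\ge0$ such that
\begin{equation}\label{eq:prior}
E_0+\delta\le s^*\le L,\qquad D\le\bar D,\qquad\bar n\le B\delta^2/4 .
\end{equation}
It receives samples $y_k=Q(s(t_k))+n_k$, with $|n_k|\le\bar n$, at the times
\[
t_k=L^2\ln\frac{16L}{\delta}+k(\bar D+4L^2),\qquad k\ge0 .
\]
The heat doses are
\begin{equation}\label{eq:outlaw}
J_0=\frac\delta2,\qquad J_{k+1}=\max\left\{\frac{J_k}{2},\ \frac{2(y_{k+1}-y_k-2\bar n)}{5BJ_k}-\frac{3J_k}{8}\right\}.
\end{equation}
The flux is $q(t)=2J_kL^{-2}\sin^2(\pi(t-t_k)/L^2)$ on $[t_k,t_k+L^2]$, and zero at all other times. The pause after each pulse lets the known dose stand in for the unmeasured displacement of the front.

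\begin{thm}\label{th:output}
Let $Q\in\mathcal Q_B$ and assume \eqref{eq:prior}; the case $u_0\equiv0$ is allowed. Under \eqref{eq:outlaw}, the solution is valid and $s(t)<s^*$ for all $t\ge0$. For $k\ge1$ and $t\ge t_k$,
\begin{equation}\label{eq:out}
\vartheta(t)\le\frac98\left[\Big(1-\frac{\kappa_0}{5}\Big)^{k-1}\vartheta(0)+\frac{10}{\kappa_0}\sqrt{\frac{\bar n}{B}}\,\right].
\end{equation}
If $\bar n=0$, then \eqref{eq:main} holds for every positive $\lambda<\kappa_0/(5\bar D+20L^2)$, with $M$ depending also on $L$, $\bar D$ and $\delta$.
\end{thm}

\textbf{\textit{Proof.}} All doses are positive, so the solution exists and is valid. Write $\varepsilon_k=\varepsilon(t_k)$ and $W_k=W(t_k)$. Each pulse reaches the plant before the next sample. Hence $\varepsilon_{k+1}=\varepsilon_k-J_k$ and $\vartheta(t_k)=\varepsilon_k+W_k$.

\subsubsection*{\textbf{Step 1:}\ \ \textit{Relaxation between pulses}}

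As long as $s\le L$, the moment $m=\int_0^s\cos(\pi x/(3L))\,u\,dx$ lies between $W/2$ and $W$. By \eqref{eq:balance}, $\dot s\ge0$ and $\pi^2/9>1$, it satisfies $\dot m\le-m/L^2+g$. For $t'\le t$, this gives
\begin{equation}\label{eq:relax}
W(t)\le2e^{-(t-t')/L^2}W(t')+2\int_{t'}^te^{-(t-\xi)/L^2}g(\xi)\,d\xi .
\end{equation}

\subsubsection*{\textbf{Step 2:}\ \ \textit{Absence of overshoot}}

We prove by induction that
\begin{equation}\label{eq:inv}
2J_k\le\varepsilon_k,\qquad W_k\le J_k/4 .
\end{equation}
For $k=0$, the first inequality follows from \eqref{eq:prior}. The second follows from \eqref{eq:relax}, $W(0)\le L$ and the choice of $t_0$.

Assume \eqref{eq:inv} for some $k$. Then $\varepsilon_{k+1}\ge J_k>0$, so $s<s^*\le L$ up to $t_{k+1}$. The delayed pulse ends at least $3L^2$ before $t_{k+1}$, and $2e^{-3}<1/10$. By \eqref{eq:relax},
\[
W_{k+1}\le\frac{W_k+J_k}{10}\le\frac{J_k}{8}\le\frac{J_{k+1}}{4}.
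\]
The displacement $d=s(t_{k+1})-s(t_k)=J_k+W_k-W_{k+1}$ thus lies in $[7J_k/8,\,5J_k/4]$.

Let $\Delta=Q(s(t_{k+1}))-Q(s(t_k))\ge0$. The upper bound in \eqref{eq:cert} says that $\vartheta(t_{k+1})\ge\Delta/(Bd)-d/2$. Consequently,
\[
\varepsilon_{k+1}\ge\frac{\Delta}{Bd}-\frac d2-W_{k+1}\ge\frac{4\Delta}{5BJ_k}-\frac{3J_k}{4}.
\]
Since $\Delta\ge y_{k+1}-y_k-2\bar n$, both entries of the maximum in \eqref{eq:outlaw} are at most $\varepsilon_{k+1}/2$. This closes the induction.

\subsubsection*{\textbf{Step 3:}\ \ \textit{Convergence}}

On the interval crossed by the front, $Q'\ge B\kappa_0\vartheta(t_{k+1})\ge B\kappa_0\varepsilon_{k+1}$. Hence $\Delta\ge\frac78B\kappa_0\varepsilon_{k+1}J_k$. Put $j=\sqrt{\bar n/B}$. From \eqref{eq:outlaw}, $J_k\le2J_{k+1}$ and $y_{k+1}-y_k-2\bar n\ge\Delta-4\bar n$, we obtain
\begin{equation}\label{eq:progress}
\frac74J_{k+1}\ge J_{k+1}+\frac38J_k\ge\frac{7}{20}\kappa_0\varepsilon_{k+1}-\frac{8j^2}{5J_k}.
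\end{equation}
Let $K$ be the first index with $J_K<j$, and let $K=\infty$ if there is none. By \eqref{eq:prior}, $K\ge1$. For $1\le k\le K$ we have $J_{k-1}\ge j$, so \eqref{eq:progress} gives $J_k\ge\kappa_0\varepsilon_k/5-j$. It follows that
\[
\varepsilon_k\le\Big(1-\frac{\kappa_0}{5}\Big)^{k-1}\varepsilon_1+\frac{5j}{\kappa_0},\qquad1\le k\le K .
\]
If $K<\infty$, then $\varepsilon_k\le\varepsilon_K\le5(J_K+j)/\kappa_0\le10j/\kappa_0$ for all $k\ge K$. By \eqref{eq:inv}, $\vartheta(t_k)\le9\varepsilon_k/8$. Since $\varepsilon_1\le\vartheta(0)$ and $\vartheta$ is nonincreasing, \eqref{eq:out} follows.

If $\bar n=0$, then \eqref{eq:out} and \eqref{eq:inv} give \eqref{eq:theta} and \eqref{eq:g} with $\lambda'=\kappa_0/(5\bar D+20L^2)<\pi^2/(4s^{*2})$. Step~5 of the proof of Theorem~\ref{th:main} then gives \eqref{eq:main}. \hfill$\square$

\smallskip

To compare this rate with the optimal one, insert $\cos z\le e^{-z^2/2}$, valid on $[0,\pi/2]$, into \eqref{eq:char}. For $\kappa\le1/2$, the result is
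\[
\Lambda(\kappa,D)\le\frac{-\ln(1-\kappa)}{D+s^{*2}/2}\le\frac{2\kappa}{D+s^{*2}/2}.
\]
In this range, the noise-free output law loses only a constant factor, provided that $\kappa_0$, $L$ and $\bar D$ are comparable to $\kappa$, $s^*$ and $D$.

\section{Numerical Values of the Rates}\label{sec:numbers}

Table~\ref{tb:rates} lists the roots of \eqref{eq:char} and \eqref{eq:charc} for $s^*=0.8$, with no delay and with $D=0.5$. These values of $s^*$ and $D$ come from the example in \cite{GOK}. The entries are evaluations of the formulas and are not simulation results. For comparison, the rate certified in \cite{GOK} for the norm of the delay-free average system is at most $1/(8s^{*2})\approx0.20$.

\begin{table}[ht]
\centering
\caption{Optimal rates for $s^*=0.8$.}\label{tb:rates}
\begin{tabular}{ccccc}
 & \multicolumn{2}{c}{Heating only, $\Lambda$} & \multicolumn{2}{c}{With cooling, $\Lambda_c$}\\
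$\kappa$ & $D=0$ & $D=0.5$ & $D=0$ & $D=0.5$\\\hline
$1$ & 3.86 & 3.86 & 15.42 & 15.42\\
$1/2$ & 1.71 & 0.81 & 5.61 & 1.14\\
$1/10$ & 0.32 & 0.13 & 0.97 & 0.17
\end{tabular}
\end{table}

The delay does not affect the rate when the curvature bound is tight at $s^*$. When the bound is conservative, a longer delay lowers the rate.

\section{Conclusions}\label{sec:conclusions}

For unimodal maps with a nondegenerate maximum and a known curvature bound, ES through the one-phase Stefan PDE can keep the model valid and converge exponentially to the exact maximizer. The heating law does so from every valid state whose liquid holds some heat and whose energy is at most that of the optimum. With exact measurements, the optimal rate is given by \eqref{eq:char} for heating and by \eqref{eq:charc} when cooling is allowed. The first of these is attained without knowledge of the delay. With a known initial margin and bounds on the length and the delay, output samples suffice at a lower rate. We have not determined whether the optimal rates can be reached from the output alone when the initial state is unknown.

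\end{document}
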